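# A QUARTIC BOX-CONSTRAINED REFORMULATION OF THE GENERALIZED NONLINEAR COMPLEMENTARITY PROBLEM ON SEMIALGEBRAIC CONES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Andreani, Friedlander, and Santos reformulated the generalized nonlinear complementarity problem (GNCP) on a polyhedral cone as the box-constrained minimization of a quartic polynomial in $F(x)$, $G(x)$, and auxiliary variables. Its stationary points are solutions under a positive definiteness condition. We construct a merit function of the same form for every closed convex semialgebraic cone. A stationary point solves the GNCP whenever, at that point, $F'$ is nonsingular and $G'[F']^{-1}$ is positive *semi*definite on the span of the cone. No other closed convex cone admits such a polynomial, of any degree, valid for all $F$ and $G$, and degree four is the least possible for nonpolyhedral cones. For cones given by linear matrix inequalities the construction is explicit. For general semialgebraic cones we prove existence, without a bound on the number of variables.

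**Key words.** complementarity, box-constrained optimization, semialgebraic cones, semidefinite programming

**AMS subject classifications.** 90C33, 90C30, 90C22, 14P10

## 1. Introduction.

Let $\mathcal K\subset\mathbb R^n$ be a closed convex cone, let $\mathcal K^\circ=\{u\mid\langle u,v\rangle\ge0\ \ \forall v\in\mathcal K\}$, and let $F,G:\mathbb R^n\to\mathbb R^n$ be of class $C^1$. The generalized nonlinear complementarity problem (GNCP) asks for a point $x$ with

$$F(x)\in\mathcal K,\qquad G(x)\in\mathcal K^\circ,\qquad\langle F(x),G(x)\rangle=0.\tag{1}$$

For $\mathcal K=\{v\mid Av\ge0,\ Bv=0\}$, Andreani, Friedlander, and Santos [3] replace (1) by the minimization over a box of a quartic polynomial in $F(x)$, $G(x)$, and auxiliary variables. Such a function is as smooth as the data and needs no projection onto the cone. Their main result [3, Theorem 2] says that a stationary point solves (1) if $G'[F']^{-1}$ is positive definite on the null space of $B$. An example in [3, section 3] shows that semidefiniteness is not enough for their function.

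We keep the form of this reformulation, change the polynomial, and improve the theorem in two ways. First, $\mathcal K$ may be any closed convex *semialgebraic* cone, that is, one described by a finite Boolean combination of polynomial inequalities. This covers second-order, semidefinite, hyperbolicity, and copositive cones. Second, $G'[F']^{-1}$ need only be positive semidefinite on the span of $\mathcal K$. Theorem 3 states the result and shows that the class of cones is optimal, as is the degree when the cone is not polyhedral. We also give conditions for compact level sets, a matter left open in [3] for the function used there.

Arbitrary closed convex cones are treated in [19], under positive definiteness, with merit functions that require projections. Functions of Fischer–Burmeister type allow weaker hypotheses. They have been studied for the orthant [12], for KKT systems [9], and for semidefinite and second-order cones [18, 7]. They involve scalar, matrix, or Jordan square roots and in general are not twice differentiable. For the orthant, the $P_0$ condition of [12] is weaker than ours, and we do not recover that result.

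The closest extension of [3] is [2], which gives box-constrained reformulations that preserve differentiability, together with a result on stationary points. It is specific to second-order cones.

For the semidefinite cone, the usual polynomial device is the substitution $Z=LL^T$. It creates spurious stationary points, and the guarantees in [8, 13] concern second-order points. In fact, by [13, Theorem 2.4], no smooth parametrization of this cone by a manifold preserves first-order stationarity. We avoid the obstruction by parametrizing a family of sets that contain the cone, and by making the parameter of the family an unknown. To our knowledge, the resulting theorem is new already for the semidefinite cone.

Section 2 builds the merit function from what we call separating models of $\mathcal K$ and $\mathcal K^\circ$. Section 3 gives explicit models for linear matrix inequalities and studies level sets. Section 4 uses these models to obtain models of all semialgebraic cones. Section 5 contains conclusions.

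**Notation.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $|\cdot|$ for the maximum norm. For a symmetric matrix, $S\succeq0$ ($S\succ0$) means positive semidefinite (definite). A *quadratic* map is a polynomial map of degree at most two. A *box* is a product of nonempty closed intervals, possibly unbounded. A point $\xi$ of a box $\Omega$ is *stationary* for $h$ if $\langle\nabla h(\xi),\xi'-\xi\rangle\ge0$ for all $\xi'\in\Omega$.

If a polynomial $h(y,\zeta)$ is a strictly convex quadratic function of a free variable $\zeta$, then wherever $\nabla_\zeta h=0$, the value and the $y$-gradient of $h$ are those of $\min_\zeta h(y,\zeta)$. We refer to this as *eliminating* $\zeta$.

## 2. Equivalence results.

The following notion plays the part of the slack variables and multipliers in [3].

**DEFINITION 1.** A *separating model* of a closed convex cone $\mathcal C\subset\mathbb R^n$ consists of a box $\Omega$ and a map
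$$r(a,\xi,\varepsilon)=Ra-p(\xi)-\varepsilon\,\ell(\xi),\qquad a\in\mathbb R^n,\ \xi\in\Omega,\ \varepsilon\ge0,$$
with $R$ a matrix, $p$ quadratic, and $\ell$ linear, such that:

(a) $a\in\mathcal C$ if and only if $r(a,\xi,0)=0$ for some $\xi\in\Omega$.

(b) If $\varepsilon>0$ and $\xi$ is stationary for $\|r(a,\cdot,\varepsilon)\|^2$ on $\Omega$, then $g=R^Tr(a,\xi,\varepsilon)$ satisfies $-g\in\mathcal C^\circ$, and $\langle g,a\rangle>0$ unless $r(a,\xi,\varepsilon)=0$.

(c) $\xi$ stays bounded whenever $a$, $\varepsilon$, and $r(a,\xi,\varepsilon)$ stay bounded.

Suppose that $(\Omega_1,r_1)$ and $(\Omega_2,r_2)$ are separating models of $\mathcal K$ and $\mathcal K^\circ$. Let $\Pi$ be the constant matrix of the orthogonal projection onto $\operatorname{span}\mathcal K$. Writing $a=\Pi F(x)$ and $b=G(x)$, define

$$E(\varepsilon)=\begin{pmatrix}F(x)-a\\ r_1(a,\xi^1,\varepsilon)\\ r_2(b+\varepsilon a,\xi^2,\varepsilon)\\ \langle a,b\rangle+\varepsilon\nu+\sigma\\ \|a\|^2-\nu\end{pmatrix}=E_0+\varepsilon E_1 .$$

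As functions of $(F(x),G(x),\xi^1,\xi^2,\sigma,\nu)$, the vector $E_0$ is quadratic and $E_1$ is linear. Let $\omega=(\xi^1,\xi^2,\sigma,\nu,\mu,\tau)$, where $\sigma,\nu,\tau$ are scalars and $\mu$ has the dimension of $E$. We associate with (1) the problem

$$\begin{aligned}\min\quad&f(x,\omega)=\|E_0+E_1+(1+\tau)\mu\|^2+\|\mu+(1-\tau)E_1\|^2+\tau^2\\ \text{subject to}\quad&\xi^1\in\Omega_1,\quad\xi^2\in\Omega_2,\quad\sigma\ge0,\quad\tau\ge0.\end{aligned}\tag{2}$$

Thus $f(x,\omega)=Q(F(x),G(x),\omega)$, where $Q$ is a sum of squares of quadratic polynomials that does not depend on $F$ and $G$. With $\tilde\mu=\mu+(1-\tau)E_1$ we have

$$f=\|E(\tau^2)+(1+\tau)\tilde\mu\|^2+\|\tilde\mu\|^2+\tau^2,\tag{3}$$

and therefore

$$\min_\mu f=\frac{\|E(\tau^2)\|^2}{1+(1+\tau)^2}+\tau^2.\tag{4}$$

The term $b+\varepsilon a$ corresponds to the Tikhonov perturbation in [3, section 3]. Treating its parameter as an unknown is familiar from regularized Newton methods [17].

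**THEOREM 1.** *A point $x$ solves* (1) *if and only if $f(x,\omega)=0$ for some feasible $\omega$. Moreover, a feasible $\omega$ stays bounded whenever $x$ and $f(x,\omega)$ stay bounded.*

*Proof.* If $f=0$, then (3) gives $\tau=0$ and $E(0)=0$. Hence $F(x)=a\in\mathcal K$, $b\in\mathcal K^\circ$, and $0\le\langle a,b\rangle=-\sigma\le0$. Conversely, if $x$ solves (1), choose $\xi^1,\xi^2$ by Definition 1(a), and set $\sigma=\tau=0$, $\nu=\|a\|^2$, and $\mu=-E_1$.

If $f$ is bounded, so are $\tau$, $\tilde\mu$, and $E(\tau^2)$, by (3). If $x$ is also bounded, Definition 1(c) bounds $\xi^1$ and $\xi^2$, and the last two components of $E$ bound $\nu$ and $\sigma$. Then $E_1$ and $\mu$ are bounded. ∎

The sign argument in the next proof descends from [3] and from the analysis of the merit functions of Luo and Tseng [14, 18].

**THEOREM 2.** *Let $(x_*,\omega_*)$ be a stationary point of* (2). *If $F'(x_*)$ is nonsingular and $H_*=G'(x_*)[F'(x_*)]^{-1}$ satisfies $\langle v,H_*v\rangle\ge0$ for all $v\in\operatorname{span}\mathcal K$, then $f(x_*,\omega_*)=0$ and $x_*$ solves* (1).

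*Proof.* After eliminating $\mu$, we have a stationary point of the function (4). At $\tau=0$ the derivative of this function with respect to $\tau$ is $-\|E(0)\|^2/2$. So $\tau_*=0$ implies $E(0)=0$ and $f=0$.

Suppose that $\tau_*>0$. Put $\varepsilon=\tau_*^2$ and $b_\varepsilon=b+\varepsilon a$, all quantities being evaluated at the stationary point. The variables $(x,\xi^1,\xi^2,\sigma,\nu)$ are stationary for $\frac12\|E(\varepsilon)\|^2$. By Definition 1(b), the vectors $g_i=R_i^Tr_i$ satisfy

$$-g_1\in\mathcal K^\circ,\qquad-g_2\in\mathcal K,\qquad\langle g_1,a\rangle\ge0,\qquad\langle g_2,b_\varepsilon\rangle\ge0.\tag{5}$$

Let $\theta=\langle a,b\rangle+\varepsilon\nu+\sigma$. Stationarity in $\sigma$ and $\nu$ gives $\theta\ge0$, $\theta\sigma=0$, and $\|a\|^2-\nu=\varepsilon\theta$. Thus $\langle a,b_\varepsilon\rangle=(1+\varepsilon^2)\theta-\sigma$, and

$$\theta^2\langle a,b_\varepsilon\rangle=(1+\varepsilon^2)\theta^3.\tag{6}$$

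Define
$$v=g_2+\theta a,\qquad u=g_1+\varepsilon g_2+\theta b+2\varepsilon\theta a=g_1+\theta b_\varepsilon+\varepsilon v.$$
Stationarity in $x$, multiplied by $[F'(x_*)]^{-T}$, reads

$$(F(x_*)-a)+\Pi u+H_*^Tv=0.\tag{7}$$

By (5), $v$ belongs to $\operatorname{span}\mathcal K$, while $F(x_*)-a$ is orthogonal to this space. Hence (7) gives $\langle u,v\rangle=-\langle v,H_*v\rangle\le0$. On the other hand, by (6),

$$\langle u,v\rangle=\langle g_1,g_2\rangle+\theta\langle g_1,a\rangle+\theta\langle g_2,b_\varepsilon\rangle+(1+\varepsilon^2)\theta^3+\varepsilon\|v\|^2,$$

and every term is nonnegative by (5). Therefore $\theta=0$ and $v=0$. It follows that $g_2=0$, $u=g_1$, and $\nu=\|a\|^2$.

Now (7) yields $F(x_*)=a$ and $\Pi g_1=0$, so $\langle g_1,a\rangle=0$. Definition 1(b) gives $r_1=0$ and $r_2=0$. Thus $E(\varepsilon)=0$, and the derivative of (4) with respect to $\tau$ is $2\tau_*>0$. This contradicts stationarity. ∎

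We can now state the main result.

**THEOREM 3.** *Let $\mathcal K\subset\mathbb R^n$ be a closed convex cone.*

(i) *If $\mathcal K$ is semialgebraic, there are a box $W$ and a sum of squares of quadratic polynomials $Q$, depending only on $\mathcal K$, such that for all $F,G\in C^1$ the problem*
$$\min\ Q(F(x),G(x),\omega)\quad\text{subject to}\quad\omega\in W$$
*has the properties stated in Theorems* 1 *and* 2.

(ii) *Conversely, let $W$ be a box and $Q$ a polynomial that is nonnegative on $\mathbb R^{2n}\times W$. Suppose that $Q(a,b,\cdot)$ has a zero in $W$ exactly when $a\in\mathcal K$, $b\in\mathcal K^\circ$, and $\langle a,b\rangle=0$. Then $\mathcal K$ is semialgebraic. If $\deg Q\le3$, then $\mathcal K$ is polyhedral.*

*Proof.* (i) By the Tarski–Seidenberg theorem, $\mathcal K^\circ$ is semialgebraic too. Theorem 12 below provides separating models of both cones, and we take problem (2).

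(ii) Let $\mathcal Z$ be the zero set of $Q$ in $\mathcal D=\mathbb R^{2n}\times W$. The cone $\mathcal K$ is a projection of $\mathcal Z$, so it is semialgebraic.

Assume that $\deg Q\le3$, and let $\mathcal F$ be the relative interior of a face of $\mathcal D$. On the line through two distinct points of $\mathcal Z\cap\mathcal F$, the polynomial $Q$ has two double roots, so it vanishes identically (compare the study of local minima of cubics in [1]). Hence $\mathcal Z\cap\mathcal F$ is convex, and $Q$ vanishes on its affine hull. So $\mathcal Z$ is the union of the finitely many polyhedra $\mathcal D\cap\operatorname{aff}(\mathcal Z\cap\mathcal F)$. Then $\mathcal K$ is convex and a finite union of polyhedra, so it is polyhedral. ∎

## 3. Perturbed factorizations.

In this section
$$\mathcal K=\{v\mid\mathcal Av\succeq0,\ Bv=0\},$$
where $\mathcal A$ is a linear map into the symmetric $q\times q$ matrices. Polyhedral cones correspond to diagonal matrices. We assume that $B$ has full row rank, or is absent, and that $\mathcal A\bar v\succ0$ for some $\bar v\in\mathcal K$.

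Every cone of this kind has such a description. Take $\bar v$ in its relative interior, and choose $B$ with null space $\operatorname{span}\mathcal K$. For $v$ in this span, $\mathcal A(\bar v\pm\delta v)\succeq0$ for small $\delta>0$, so $\mathcal Av$ annihilates the kernel of $\mathcal A\bar v$. We may therefore compress $\mathcal A$ to the range of $\mathcal A\bar v$.

There is $c>0$ such that

$$\langle\bar v,\mathcal A^*S+B^T\lambda\rangle\ge c\operatorname{tr}S\qquad\text{for all }S\succeq0\text{ and all }\lambda.\tag{8}$$

Hence the cone $\{\mathcal A^*S+B^T\lambda\mid S\succeq0\}$ is closed. Its dual is $\mathcal K$, so it equals $\mathcal K^\circ$.

Let $\mathcal L$ be the box of lower triangular $q\times q$ matrices with nonnegative diagonal. For $L\in\mathcal L$ put
$$Z_\varepsilon(L)=LL^T+\varepsilon(L+L^T)=(L+\varepsilon I)(L+\varepsilon I)^T-\varepsilon^2I.$$
Cholesky factors with sign constraints are used as variables in [6]. The next lemma reflects the concavity of the pivots of a positive definite matrix, which is exploited in [4].

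**LEMMA 4.** *Let $\varepsilon>0$ and let $S$ be symmetric. If $L$ is stationary for $\langle S,Z_\varepsilon(\cdot)\rangle$ on $\mathcal L$, then $S\succeq0$ and $\langle S,Z_\varepsilon(L)\rangle\le0$.*

*Proof.* The matrix $\widehat L=L+\varepsilon I$ is invertible, and the gradient is the lower triangular part of $2S\widehat L$. So $S\widehat L$ is upper triangular, with diagonal entries $d_i\ge0$ such that $d_iL_{ii}=0$. Then $\widehat L^TS\widehat L$ is both upper triangular and symmetric, whence
$$\widehat L^TS\widehat L=\varepsilon\operatorname{diag}(d_1,\dots,d_q).$$
This gives $S\succeq0$ and $\langle S,\widehat L\widehat L^T\rangle=\varepsilon\sum_id_i$. When $d_i>0$, the $i$th diagonal entry of $\widehat L^{-1}$ is $1/\varepsilon$. Thus
$$\operatorname{tr}S=\varepsilon\sum_id_i\,\|\text{row }i\text{ of }\widehat L^{-1}\|^2\ge\frac1\varepsilon\sum_id_i,$$
and $\langle S,Z_\varepsilon(L)\rangle=\varepsilon\sum_id_i-\varepsilon^2\operatorname{tr}S\le0$. ∎

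**THEOREM 5.** *With $L\in\mathcal L$ and $\lambda$ free, the maps*

$$r_1(a,L,\varepsilon)=\big(\mathcal Aa-Z_\varepsilon(L),\ Ba\big),\qquad r_2(b,(L,\lambda),\varepsilon)=b-\mathcal A^*Z_\varepsilon(L)-B^T\lambda\tag{9}$$

*are separating models of $\mathcal K$ and $\mathcal K^\circ$, respectively.*

*Proof.* Property (a) holds because $Z_0$ maps $\mathcal L$ onto the positive semidefinite matrices. Property (c) follows from $\operatorname{tr}(Z_\varepsilon(L)+\varepsilon^2I)=\|L+\varepsilon I\|^2$, together with (8) and the rank of $B$ in the case of $r_2$.

To prove (b) for $r_1$, apply Lemma 4 with $S=Z_\varepsilon(L)-\mathcal Aa$. We get $-g=\mathcal A^*S-B^TBa\in\mathcal K^\circ$ and
$$\langle g,a\rangle=\|r_1\|^2-\langle S,Z_\varepsilon(L)\rangle\ge\|r_1\|^2.$$
For $r_2$ we have $g=r_2$, and stationarity in $\lambda$ gives $Bg=0$. Lemma 4 with $S=-\mathcal Ag$ gives $-g\in\mathcal K$ and
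$$\langle g,b\rangle=\|r_2\|^2-\langle S,Z_\varepsilon(L)\rangle\ge\|r_2\|^2.\qquad∎$$

With these models, problem (2) has $O(n+q^2)$ variables and $2q+2$ sign constraints.

**THEOREM 6.** *Let $F$ be a homeomorphism of $\mathbb R^n$ and let $T=G\circ F^{-1}$. All level sets of* (2) *are compact in each of the following cases:*

(i) *$T$ is strongly monotone, and the separating models are arbitrary.*

(ii) *The models are* (9) *with $B$ absent, $T$ is monotone, and $0$ is an interior point of $T(\mathcal K)-\mathcal K^\circ$.*

*Proof.* By Theorem 1 it suffices to bound $x$ on a level set. There $\varepsilon=\tau^2$ and $E(\varepsilon)$ are bounded. In particular $y=F(x)-a$ is bounded, so it suffices to bound $a$. With $b_\varepsilon=b+\varepsilon a$, the numbers
$$\langle a,b\rangle\le\langle a,b_\varepsilon\rangle=(\langle a,b\rangle+\varepsilon\nu+\sigma)+\varepsilon(\|a\|^2-\nu)-\sigma$$
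are bounded above.

In case (i), $\alpha\|a\|^2\le\langle b-T(y),a\rangle$ for some $\alpha>0$, and $T(y)$ is bounded. So $a$ is bounded.

In case (ii), $\Pi=I$ and $b=T(a)$. Since $Z_\varepsilon(L)\succeq-\varepsilon^2I$ and $r_1$ is bounded, $a+c\bar v\in\mathcal K$ for a fixed $c$. Likewise $b_\varepsilon-r_2+\varepsilon^2\mathcal A^*I\in\mathcal K^\circ$. Thus $a$ and $b_\varepsilon$ stay at a bounded distance from $\mathcal K$ and $\mathcal K^\circ$. Fix $e=T(\bar a)-\bar b$ with $\bar a\in\mathcal K$ and $\bar b\in\mathcal K^\circ$. By monotonicity,
$$\begin{aligned}\langle a,e\rangle&\le\langle a-\bar a,b\rangle+\langle\bar a,T(\bar a)\rangle-\langle a,\bar b\rangle\\&\le\langle a,b_\varepsilon\rangle-\langle\bar a,b_\varepsilon\rangle+\tfrac\varepsilon4\|\bar a\|^2+\langle\bar a,T(\bar a)\rangle-\langle a,\bar b\rangle.\end{aligned}$$
Each term on the right is bounded above. We may take for $e$ small positive and negative multiples of the coordinate vectors, so $a$ is bounded. ∎

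*Example.* Consider the semidefinite program of minimizing $\langle C,X\rangle$ subject to $\mathcal BX=d$ and $X\succeq0$. Its optimality conditions are (1) with
$$x=(X,y),\qquad F(x)=x,\qquad G(x)=(C-\mathcal B^*y,\ \mathcal BX-d),\qquad\mathcal K=\{(X,y)\mid X\succeq0\}.$$
Here $G'$ is skew-symmetric. So (2) is a quartic polynomial program with sign constraints, and each of its first-order stationary points gives a primal-dual optimal pair. If $\mathcal B$ is surjective and the program and its dual are strictly feasible, Theorem 6(ii) shows that all level sets are compact.

## 4. Semialgebraic cones.

It remains to construct a separating model of an arbitrary closed convex semialgebraic cone. We first show that stationary points of polynomials on boxes can reproduce the values of any continuous semialgebraic map. We then reproduce gradient directions, and finally reduce the degree.

A *Nash* map is a $C^\infty$ semialgebraic map. Besides the Tarski–Seidenberg theorem, which shows that the sets defined below are semialgebraic, we use the following results.

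- **(T1)** A semialgebraic function on a half-line $(c,\infty)$ is bounded by a power of its argument near $\infty$ [5, Proposition 2.6.1].
- **(T2)** An open semialgebraic subset of $\mathbb R^n$ is a finite union of sets $\{p_1>0,\dots,p_l>0\}$, with polynomials $p_i$ [5, Theorem 2.7.2].
- **(T3)** (Efroymson–Shiota.) Let $U\subset\mathbb R^n$ be open and semialgebraic, $\psi:U\to\mathbb R$ semialgebraic and $C^1$, and $\epsilon:U\to(0,\infty)$ semialgebraic and continuous. Then $|\phi-\psi|+\|\nabla\phi-\nabla\psi\|<\epsilon$ for some Nash function $\phi$ on $U$ [16, Theorem II.4.1].
- **(T4)** (Artin–Mazur.) Let $\phi$ be a Nash function on a connected open semialgebraic set $U\subset\mathbb R^n$. There is a Nash map $s:U\to\mathbb R^k$ with $s_1=\phi$ whose graph is an open subset of a nonsingular $n$-dimensional algebraic set [5, Theorem 8.4.4].
- **(T5)** A vector $(m_0,\dots,m_{2d})$ consists of the moments of a nonnegative measure on $[0,1]$ if and only if $(m_{i+j})_{i,j=0}^d\succeq0$ and $(m_{i+j+1}-m_{i+j+2})_{i,j=0}^{d-1}\succeq0$ [15, Theorem 10.1].

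We use (T1) in the following form, a standard inequality of Łojasiewicz type.

**LEMMA 7.** *Let $\mathcal S\subset(0,\frac14]\times\mathbb R$ be semialgebraic. Suppose that $\inf\{\delta\mid(t,\delta)\in\mathcal S,\ t\ge t_0\}>0$ for every $t_0\in(0,\frac14]$. Then there is a positive integer $\kappa$ such that $\delta>t^\kappa$ on $\mathcal S$.*

*Proof.* Let $m(t_0)$ be the smaller of $1$ and this infimum. The function $m$ is positive, nondecreasing, and semialgebraic. By (T1) applied to $1/m(1/\cdot)$, we have $m(t)>t^\kappa$ on some interval $(0,t_1]$. Increase $\kappa$ until $4^{-\kappa}<m(t_1)$. ∎

### 4.1. Values of semialgebraic maps.

**DEFINITION 2.** Let $X\subset\mathbb R^n$ be a compact box. A *solver over $X$* consists of a compact box $\Omega$ and a polynomial $h(z,\eta)$, nonnegative on $\mathbb R^n\times\Omega$, such that for each $z\in X$ every stationary point of $h(z,\cdot)$ on $\Omega$ is a zero of $h$.

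A solver has a zero for each $z\in X$, namely any minimizer. At every zero $\nabla_zh=0$, because $h$ is nonnegative for all $z\in\mathbb R^n$.

**LEMMA 8.** *Let $d\ge1$, and let $X$ be a compact box of coefficient vectors of univariate polynomials $\Gamma$ of degree at most $2d$. There is a solver over $X$ with a variable $m_1\in[0,1]$ such that, at each zero for which $\Gamma$ is convex on $[0,1]$, $m_1$ minimizes $\Gamma$ on $[0,1]$.*

*Proof.* Let $\mathcal M$ be the cone of moment vectors in (T5). It has the form of section 3 with $B$ absent, and the moments of Lebesgue measure serve as $\bar v$. The cone $\mathcal M^\circ$ consists of the polynomials that are nonnegative on $[0,1]$. With the models (9), put
$$h_0=\|r_1(m,L_1,\tau^2)\|^2+\|r_2(\Gamma-\nu,L_2,\tau^2)\|^2+(\langle\Gamma,m\rangle-\nu)^2,\qquad h=(2-\tau)h_0+\tau^2.$$
Here $m_0=1$, and $m_1,\dots,m_{2d},\tau\in[0,1]$. The scalar $\nu$ lies in a compact interval containing $\min_{[0,1]}\Gamma$ for all $\Gamma\in X$. The matrices $L_1,L_2\in\mathcal L$ have entries in $[-\varrho,\varrho]$.

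By (8), the quadratic parts $p_1(L)=LL^T$ and $p_2(L)=\mathcal A^*(LL^T)$ satisfy $\|p_i(L)\|\ge c\|L\|^2$ with $c>0$. Hence
$$\langle\nabla_{L_i}h_0,L_i\rangle=4\|p_i(L_i)\|^2+O(\|L_i\|^3)>0$$
for large $\|L_i\|$, uniformly in $\Gamma\in X$, $m$, $\nu$, and $\tau$. Since $0$ belongs to the box, such an $L_i$ is not stationary. We can therefore fix $\varrho$ so that the bounds $\pm\varrho$ are inactive at all stationary points.

Consider a stationary point. If $\tau=0$, then $0\le\partial h/\partial\tau=-h_0$, so $h=0$. Suppose that $\tau>0$. Let $\nu^*=\min_{[0,1]}\Gamma$, and let $m^*$ be the moment vector of the unit mass at a minimizer. With $g_1,g_2$ as in Definition 1(b), the derivative of $h_0/2$ in the feasible direction $(m^*-m,\nu^*-\nu)$ is
$$\langle g_1,m^*-m\rangle+\langle g_2,(\Gamma-\nu^*)-(\Gamma-\nu)\rangle-(\langle\Gamma,m\rangle-\nu)^2.$$
As $m^*\in\mathcal M$ and $\Gamma-\nu^*\in\mathcal M^\circ$, this is negative unless $h_0=0$. So $h_0=0$ and $\partial h/\partial\tau=2\tau>0$, a contradiction. Thus $h$ is a solver.

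At a zero, $m$ is the moment vector of a probability measure, $\Gamma\ge\nu$ on $[0,1]$, and the integral of $\Gamma$ is $\nu$. The measure is therefore supported on the minimizers of $\Gamma$. If $\Gamma$ is convex, the mean $m_1$ is a minimizer too. ∎

Encoding a computation in the stationary points of a sum of penalties is an idea used for quadratic programs in [10]. The partitions below follow the construction of virtual roots in [11].

**LEMMA 9.** *Let $X$ and $Y$ be compact boxes, $Y$ with nonempty interior, and let $s:X\to Y$ be continuous and semialgebraic. There is a solver $h(z,\bar y,\eta)$ over $X$, with box $Y\times\Omega$, such that $\bar y=s(z)$ at every zero with $z\in X$.*

*Proof.* We enlarge a solver step by step, starting from $h=0$. Call a polynomial in $z$ and the current variables a *quantity*. Statements about the values of quantities refer to all zeros of the current solver with $z\in X$.

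Let $\Gamma$ be a univariate polynomial whose coefficients are quantities. As $z$ ranges over $X$ and the current variables range over their box, these coefficients stay in a compact box. Let $h'$ be the solver of Lemma 8 over that box. Then $h+h'(\Gamma,\eta')$ is a solver. Indeed, stationarity in $\eta'$ gives $h'=0$ and so $\nabla_\Gamma h'=0$. The old variables are then stationary for $h$, and $h=0$.

We may therefore adjoin a variable in $[0,1]$ that minimizes $\Gamma$ on $[0,1]$ whenever $\Gamma$ is convex there. Earlier statements about quantities remain true. We use this operation in three ways.

*Signs.* For a quantity $c$, the choice $\Gamma(y)=-cy$ gives a quantity $[c]$ equal to $1$ if $c>0$ and to $0$ if $c<0$. In particular $c_+=\max\{c,0\}=c\,[c]$ is available as a quantity.

*Partitions.* Let $\alpha\le\beta$ be quantities, and let $p$ be a univariate polynomial whose coefficients are quantities. We claim that we can obtain quantities $\alpha=y_0\le\dots\le y_D=\beta$ such that, on each piece $[y_l,y_{l+1}]$, either $p\ge0$ throughout or $p\le0$ throughout.

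We use induction on the formal degree, the case of degree zero being trivial. On each piece $[\alpha',\beta']$ of a partition for $p'$, the polynomial $p$ is monotone. Choose $\Gamma$ with
$$\Gamma'(y)=(p(\beta')-p(\alpha'))\,p(\alpha'+(\beta'-\alpha')y).$$
This derivative is nondecreasing on $[0,1]$. Adjoin a minimizer $y^*$ of $\Gamma$, and split the piece at $\alpha'+(\beta'-\alpha')y^*$. If $p(\beta')\ne p(\alpha')$, then $p$ does not change sign on either part. Otherwise $p$ is constant on the piece. This proves the claim. Successive refinement gives one partition for any finite family of polynomials.

*Evaluation.* Treating the components one at a time and rescaling, we may assume that $Y=[0,1]$. Extend $s$ to $\mathbb R^n$ by composing it with the projection onto $X$. By (T2),
$$\{(z,y)\mid y<s(z)\}=\bigcup_i\bigcap_j\{p_{ij}>0\},\qquad\{(z,y)\mid y>s(z)\}=\bigcup_i\bigcap_j\{\tilde p_{ij}>0\}.$$
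So the function $\Delta=\sum_i\prod_j(p_{ij})_+-\sum_i\prod_j(\tilde p_{ij})_+$ has the sign of $s(z)-y$. Take a partition $0=y_0\le\dots\le y_D=1$ for all the polynomials $p_{ij}(z,\cdot)$.

Then $s(z)$ is one of the nodes. Otherwise it is interior to a piece. Choose $y<s(z)$ in that piece, and $i$ such that $p_{ij}(z,y)>0$ for all $j$. These polynomials are nonnegative on the piece, and so they are positive at all but finitely many of its points. In particular they are all positive at some $y'>s(z)$, which is impossible.

Consequently
$$s(z)=\sum_{l=0}^{D-1}(y_{l+1}-y_l)\Big[\Delta\Big(z,\frac{y_l+y_{l+1}}2\Big)\Big].$$
The right-hand side is available as a quantity $c$. Finally, adjoin a minimizer $\bar y$ of $\Gamma(y)=(y-c)^2$. ∎

### 4.2. Gradients of Nash functions.

The gradient of a solver with respect to $z$ vanishes at its zeros, so a solver alone cannot supply separating vectors. We use it only to locate a small box, inside which a regular polynomial system determines the gradient.

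**LEMMA 10.** *Let $X\subset\mathbb R^n$ be a compact box and $U\subset\mathbb R^n$ a connected open semialgebraic set. Let $\phi$ be a positive Nash function on $U$ whose extension by zero is continuous on $X$. Let $\mathcal G\subset\mathbb R^n\times\mathbb R^n$ be open, semialgebraic, and invariant under $(z,g)\mapsto(z,cg)$ for $c>0$, and suppose that $(z,\nabla\phi(z))\in\mathcal G$ for all $z\in U$. Then there are a compact box $\Omega$ and a polynomial $\Psi$, nonnegative on $X\times\Omega$, such that for every $z\in X$:*

(a) *$\Psi(z,\cdot)$ has a zero in $\Omega$ if and only if $z\notin U$.*

(b) *If $\xi$ is stationary for $\Psi(z,\cdot)$ on $\Omega$ and $\Psi(z,\xi)>0$, then $(z,\nabla_z\Psi(z,\xi))\in\mathcal G$.*

*Proof.* Scale $\phi$ so that $\phi\le\frac14$ on $X$. The exponent $\kappa$ from Lemma 7 may differ from step to step.

*Step 1: a regular system.* Take $s$ from (T4), and let the components of $P(z,y)$ generate the ideal of the algebraic set. Along the graph of $s$, the kernel of $P'$ is the tangent space of the graph. Hence

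$$P(z,s(z))=0\quad\text{and}\quad P_y(z,s(z))\text{ is injective}\qquad(z\in U).\tag{10}$$

The sets $\{z\in X\mid\phi(z)\ge t_0\}$ are compact subsets of $U$. So Lemma 7, applied to the pairs $(\phi(z),1/|s(z)|)$, gives $|s|<\phi^{-\kappa}$ on $X\cap U$. Replace $s_i$ by $\phi^{\kappa+1}s_i$ for $i\ge2$. Replace $P$ by
$$y_1^D\,P\big(z,y_1,y_2/y_1^{\kappa+1},\dots,y_k/y_1^{\kappa+1}\big),$$
with $D$ so large that this is a polynomial map divisible by $y_1$. Property (10) is preserved.

Now $|s|\le\phi$ on $X\cap U$. Extended by zero, $s$ is a continuous semialgebraic map from $X$ into $Y=[0,\frac14]\times[-\frac14,\frac14]^{k-1}$. After multiplying $P$ by a positive constant, we may assume that

$$\|P(z,y)\|^2\le y_1^2\qquad(z\in X,\ |y|\le1).\tag{11}$$

*Step 2: behavior near the graph.* For $z\in X\cap U$ and $y\ne s(z)$, consider the properties

$$\langle\nabla_y\|P\|^2,\ y-s(z)\rangle>0,\tag{12}$$

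$$\text{if }\nabla_y\|P\|^2=-\beta e_1\text{ for some }\beta>0,\text{ then }(z,\nabla_z\|P\|^2)\in\mathcal G,\tag{13}$$

where $e_1$ is the first coordinate vector. We claim that there is an integer $j\ge2$ such that both hold whenever

$$0<t\le\tfrac14,\qquad z\in X,\qquad\phi(z)\ge t/2,\qquad0<|y-s(z)|\le2t^j.\tag{14}$$

Let $z_i\to z$ in $X\cap U$, let $d_i=y_i-s(z_i)\to0$ with $d_i\neq0$, and assume that $d_i/|d_i|\to d$. Put $J=P_y(z,s(z))$. Then $P(z_i,y_i)/|d_i|\to Jd\ne0$. Differentiating (10) gives $P_z(z,s(z))=-Js'(z)$. So at the points $(z_i,y_i)$,
$$\frac{\nabla_y\|P\|^2}{|d_i|}\to2J^TJd,\qquad\frac{\nabla_z\|P\|^2}{|d_i|}\to-2s'(z)^TJ^TJd.$$
The first limit gives (12) for large $i$. If the premise of (13) holds infinitely often, then $2J^TJd=-\beta e_1$ with $\beta>0$, and the second limit is $\beta\nabla\phi(z)$. Since $\mathcal G$ is open and invariant under scaling, (13) also holds for large $i$.

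By compactness, Lemma 7 therefore applies to the pairs $(t,|y-s(z)|)$ for which $z\in X$, $\phi(z)\ge t/2$, $y\ne s(z)$, and (12) or (13) fails. The claim follows with $j=\kappa+1$.

*Step 3: the local function.* Consider the points satisfying (14) and $|y-s(z)|\ge t^j/2$. Those with $t\ge t_0$ form a compact set. By Lemma 7, the left-hand side of (12) exceeds $t^\kappa$ at all these points. Choose $M\ge2$ such that $M(5t/4)^{M-1}\le t^\kappa$ on $[0,\frac14]$, and put
$$\Phi(z,y)=\|P(z,y)\|^2+y_1^M.$$
Then, under (14),

$$\langle\nabla_y\Phi,\ y-s(z)\rangle>0\qquad\text{if }|y-s(z)|\ge t^j/2\text{ and }0\le y_1\le5t/4.\tag{15}$$

*Step 4: the polynomial.* Let $h(z,\bar y,\eta)$ be the solver of Lemma 9 for $s$. Introduce a variable $u\in[-1,1]^k$, and from now on write
$$t=\bar y_1,\qquad y=\bar y+t^ju.$$
Then $3t/4\le y_1\le5t/4$, and (11) gives $0\le\Phi(z,y)\le2y_1^2\le t$. Moreover, $\Phi(z,y)=0$ exactly when $t=0$. For an integer $N\ge2$, define
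$$\Psi(z,\bar y,\eta,u)=h(z,\bar y,\eta)+\Phi(z,y)^N.$$
The solver has a zero for each $z\in X$, and $t=\phi(z)$ at all of them. This proves (a).

To choose $N$, put $\pi=(\bar y,\eta)$ and $\vartheta=\|\pi-\operatorname{proj}(\pi-\nabla_\pi h)\|$, where proj is the projection onto the box of the solver. The function $\vartheta$ is continuous and semialgebraic, and it vanishes exactly at the stationary points of $h(z,\cdot)$. At those points $\bar y=s(z)$. By compactness and Lemma 7,

$$\vartheta>t^\kappa\qquad\text{if }t>0\text{ and }|\bar y-s(z)|\ge t^j/4.\tag{16}$$

At a stationary point of $\Psi(z,\cdot)$ we have $\pi=\operatorname{proj}(\pi-\nabla_\pi\Psi)$. Since the projection is nonexpansive,

$$\vartheta\le\|\nabla_\pi(\Phi^N)\|\le cNt^{N-1},\tag{17}$$

where $c$ depends neither on $N$ nor on the point. Fix $N$ such that $cNt^{N-1}\le t^\kappa$ on $[0,\frac14]$.

*Step 5: proof of* (b). Consider a stationary point with $\Psi>0$. If $t=0$, then $\Phi=0$, and (17) gives $h=0$. So $t>0$ and $\Phi>0$.

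By (16) and (17), $s(z)=\bar y+t^ju^*$ with $|u^*|<\frac14$. In particular $\phi(z)\ge t/2$ and $|y-s(z)|\le2t^j$. Stationarity in $u$, tested with $u^*$, gives $\langle\nabla_y\Phi,y-s(z)\rangle\le0$. By (15), $|u-u^*|<\frac12$. Hence $u$ is interior to $[-1,1]^k$, and $\nabla_y\Phi=0$.

It follows that $\nabla_\pi(\Phi^N)=0$, so $\pi$ is stationary for $h(z,\cdot)$. Thus $h=0$, $\nabla_zh=0$, and
$$\nabla_z\Psi=N\Phi^{N-1}\nabla_z\|P\|^2.$$
Finally, $\nabla_y\|P\|^2=-My_1^{M-1}e_1\ne0$. So $y\ne s(z)$, and (13) gives (b). ∎

### 4.3. Reduction to degree four.

Let $\chi(t)=t/(1+t^2)$, applied to vectors componentwise. It is a Nash diffeomorphism of $(-1,1)$ onto $(-\frac12,\frac12)$ with positive derivative, and it maps $[-\frac12,\frac12]$ onto $[-\frac25,\frac25]$.

**LEMMA 11.** *For every polynomial $\Psi$ on $\mathbb R^l$ there is a quadratic map $\rho(y,\zeta)$, affine and injective in $\zeta$ for each $y$, such that*
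$$\min_\zeta\|\rho(y,\zeta)\|^2=\Psi(\chi(y))^2.$$

*Proof.* Let $d\ge1$ bound the degree of $\Psi$ in each variable. Let $w(y)$ be the vector with entries
$$w_\alpha(y)=\prod_i\binom{2d}{\alpha_i}^{1/2}y_i^{\alpha_i},\qquad\alpha\in\{0,\dots,2d\}^l.$$
Then $\|w(y)\|=\prod_i(1+y_i^2)^d$. The function $\|w(y)\|\,\Psi(\chi(y))$ is a polynomial of degree at most $2d$ in each variable. So it equals $\langle c,w(y)\rangle$ for a constant vector $c$.

For each $\alpha\ne0$ choose $i$ with $\alpha_i>0$. There is a linear relation $w_\alpha-\gamma_\alpha y_iw_{\alpha-e_i}=0$ with a constant $\gamma_\alpha$. The coefficients of these relations are the rows of a matrix $\Lambda(y)$ that is affine in $y$. The system is triangular, so $\Lambda(y)$ has full row rank and its kernel is spanned by $w(y)$. For $\rho(y,\zeta)=\Lambda(y)^T\zeta-c$ we obtain $\min_\zeta\|\rho\|^2=\langle c,w(y)\rangle^2/\|w(y)\|^2$. ∎

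**THEOREM 12.** *Every closed convex semialgebraic cone $\mathcal K\subset\mathbb R^n$ has a separating model.*

*Proof.* For $n=1$ the cone is polyhedral and Theorem 5 applies, so let $n\ge2$. Let $\Pi_0$ be the orthogonal projection onto $(\mathcal K\cap-\mathcal K)^\perp$. The cone $\Pi_0\mathcal K$ is closed, convex, semialgebraic, and pointed, and $a\in\mathcal K$ if and only if $\Pi_0a\in\Pi_0\mathcal K$. A model of $\Pi_0\mathcal K$ becomes a model of $\mathcal K$ when $R$ is replaced by $R\Pi_0$. We may therefore assume that $\mathcal K$ is pointed.

Choose $e$ with $\langle e,y\rangle\ge2\|y\|$ on $\mathcal K$, and put
$$C=\{y\in\mathcal K\mid\langle e,y\rangle\le1\}\subset[-\tfrac12,\tfrac12]^n,\qquad V=(-1,1)^n\setminus C.$$
The set $V$ is connected, since each of its points can be moved radially outward into the connected set $\{\frac12<|z|<1\}$.

On $V$ the function $\delta=\operatorname{dist}(\cdot,C)$ is semialgebraic and $C^1$. By convexity, $\langle\nabla\delta(z),z-y\rangle\ge\delta(z)$ for $y\in C$. Apply (T3) to $\delta$ with tolerance $\delta/(2\sqrt n)$. We obtain a Nash function $\phi_0$ on $V$ such that
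$$\delta/2\le\phi_0\le3\delta/2,\qquad\langle\nabla\phi_0(z),z-y\rangle>0\quad(z\in V,\ y\in C).$$

Now apply Lemma 10 with $X=[-\frac25,\frac25]^n$, $U=\chi(V)$, $\phi=\phi_0\circ\chi^{-1}$, and
$$\mathcal G=\{(\chi(z),g)\mid z\in(-1,1)^n,\ \ \langle\chi'(z)g,z-y\rangle>0\ \ \forall y\in C\}.$$
This set is open because $C$ is compact. After rescaling the auxiliary variables, we may assume that their box is $[-\frac25,\frac25]^l$.

Apply Lemma 11 to the resulting $\Psi$. We get a quadratic map $\rho(z,\xi,\zeta)$, which we consider for $(z,\xi)\in[-\frac12,\frac12]^{n+l}$ and free $\zeta$. It has three properties.

1. $z\in C$ if and only if $\rho(z,\xi,\zeta)=0$ for some $(\xi,\zeta)$. This follows from Lemma 10(a).
2. If $(\xi,\zeta)$ is stationary for $\|\rho(z,\cdot,\cdot)\|^2$ and $\rho\ne0$, then $\gamma=\frac12\nabla_z\|\rho\|^2$ satisfies $\langle\gamma,z-y\rangle>0$ for all $y\in C$. To see this, eliminate $\zeta$. Then $\Psi(\chi(z),\chi(\xi))>0$, the point $\chi(\xi)$ is stationary for $\Psi(\chi(z),\cdot)$, and $\gamma=\Psi\,\chi'(z)\nabla_z\Psi$, with $\Psi$ and its gradient evaluated at $(\chi(z),\chi(\xi))$. So Lemma 10(b) applies.
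3. $\zeta$ stays bounded when $\rho$ does, because $\rho$ is affine and injective in $\zeta$ and $(z,\xi)$ ranges over a compact set.

Add a variable $t\ge1$ and define, independently of $\varepsilon$,
$$r=\big(a-tz,\ \ \langle e,a\rangle+1-t,\ \ \rho(z,\xi,\zeta)\big).$$
This map has the form required in Definition 1. If $r=0$, then $z\in C$ and $a=tz\in\mathcal K$. Conversely, for $a\in\mathcal K$ take $t=1+\langle e,a\rangle$ and $z=a/t\in C$. This proves (a). Property (c) follows from property 3 and the second component of $r$.

To prove (b), write $w=a-tz$ and $\beta=\langle e,a\rangle+1-t$, so that $g=w+\beta e$. Note that $\gamma=0$ if $\rho=0$. Stationarity in $z$ and property 2 give

$$t\langle w,z-y\rangle\ge\langle\gamma,z-y\rangle\ge0\qquad(y\in C),\tag{18}$$

and the last inequality is strict if $\rho\ne0$. Stationarity in $t$ gives

$$\langle w,z\rangle+\beta\le0,\qquad(t-1)(\langle w,z\rangle+\beta)=0.\tag{19}$$

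If $y\in\mathcal K$ and $\langle e,y\rangle=1$, then (18) and (19) yield
$$\langle g,y\rangle=\langle w,y\rangle+\beta\le\langle w,z\rangle+\beta\le0.$$
Hence $-g\in\mathcal K^\circ$. Finally, by (19),
$$\langle g,a\rangle=\langle w,w+tz\rangle+\beta(\beta+t-1)=\|w\|^2+\beta^2+\langle w,z\rangle.$$
By (18) with $y=0$, the last term is nonnegative, and it is positive if $\rho\ne0$. So $\langle g,a\rangle>0$ unless $r=0$. ∎

This completes the proof of Theorem 3.

## 5. Conclusions.

The quartic box-constrained approach of [3] extends to exactly the closed convex cones that are semialgebraic. With a suitable polynomial, its stationary points are solutions when $F'$ is nonsingular and $G'[F']^{-1}$ is positive semidefinite on the span of the cone.

For linear matrix inequalities, formulas (2) and (9) give a merit function that can be evaluated by matrix products alone. Its numerical behavior has not been tested, and we prove no convergence rate. For general semialgebraic cones, the construction gives no useful bound on the number of variables. It remains to determine which of these cones, for instance which hyperbolicity cones, have separating models of moderate size.
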